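# Maximum Likelihood for Probabilistic Automata Is ∃ℝ-Complete, Even with Two States or Two Letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abe and Warmuth (1992) proved that maximizing the likelihood of a string over 2-state probabilistic automata (PAs) is NP-hard, and asked whether the associated decision problem lies in **NP**. We show that it is complete for the existential theory of the reals, so it lies in **NP** if and only if **NP** = ∃ℝ. Completeness holds for a single string and unconstrained transitions in three cases: 2-state PAs over a variable alphabet, binary PAs with a variable number of states, and binary hidden Markov models (HMMs) with a variable number of states. For 2-state HMMs over a variable alphabet it holds for samples of two strings. In each of these four settings, the optimal models can form a copy of any nonempty compact set defined by finitely many weak polynomial inequalities over ℚ. In particular, a unique optimum can have arbitrary algebraic degree.

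**Keywords.** Probabilistic automata, hidden Markov models, maximum likelihood, existential theory of the reals

## 1. Introduction

The maximum likelihood model (MLM) problem asks for the automaton with a given number of states that makes the observed data most probable. It is the problem that the Baum–Welch algorithm attacks by local search. Abe and Warmuth (1992) showed that it is NP-hard, even approximately, for one string and two states when the alphabet is variable. They left its exact complexity open: Section 7 of their paper asks whether one can decide in **NP** if some $s$-state PA gives a string $w$ probability at least $q$.

We determine how far their NP-hardness can be raised. The problem is complete for ∃ℝ, the class of problems that reduce to solving polynomial equations and inequalities over the reals. One has **NP** ⊆ ∃ℝ ⊆ **PSPACE** (Canny, 1988), and the first inclusion is generally believed to be strict. Two states suffice for completeness, and so do two letters. If both parameters are fixed, the problem is in **P**. We obtain the same results for HMMs, except that our 2-state HMM construction uses two strings.

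Several neighboring results are known. Shitov (2016) proved ∃ℝ-completeness and universality for nonnegative matrix factorization. Kiefer and Wachter (2014) showed that minimizing PAs is NP-hard, and Chistikov et al. (2017) showed that minimal factorizations can require irrational numbers. Winkler et al. (2019) and Zubia and Jansen (2026) encode polynomial systems in Markov models, for reachability and identifiability respectively. Their inputs prescribe the transition graph and may tie parameters together. Terwijn (2002) gave cryptographic hardness for learning HMMs, and Dumitru, Yoshinaka and Shinohara (2026) proved NP-completeness for learning deterministic machines from one string. To our knowledge, no lower bound beyond NP-hardness was known for the unconstrained MLM problem.

The difficulty is that the input prescribes nothing about the automaton. Repeating a substring pushes a parameter toward a desired value, but the rest of the string ordinarily pulls it slightly away. A Boolean reduction can tolerate this error, whereas an encoding of real equations cannot. We arrange for all first-order pulls on interior parameters to cancel at every solution of the equations, although the reduction does not know the solutions. From Abe and Warmuth we borrow the prefix $(ab)^K$, the flip letter, the notion of a leak, and the use of several scales of repetition.

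Section 2 gives definitions and technical lemmas, which are proved in Appendix A. Section 3 encodes equations in products of $2\times2$ matrices. Section 4 derives the three single string results, and Section 5 treats 2-state HMMs. Section 6 proves universality, and Section 7 lists open problems.

## 2. Preliminaries

**Definition 2.1 (PAs and HMMs).** *An $s$-state PA over $\Sigma$ consists of an initial distribution $\pi$ and nonnegative $s\times s$ matrices $M_z$, $z\in\Sigma$, whose sum is stochastic. It gives $w=w_1\cdots w_n$ the probability $P(w)=\pi^{\mathsf T}M_{w_1}\cdots M_{w_n}\mathbf 1$. An HMM is a PA with $M_z(i,j)=E(i,z)T(i,j)$ for stochastic matrices $E$ and $T$.*

We write $M(w)$ for the probability of $w$ from the best initial state. Then $M(uv)\le M(u)M(v)$.

**Definition 2.2 (MLM decision problem).**
*Input: a number $s$ in unary, an alphabet, strings of equal length, and a rational $q$ with numerator and denominator in binary.*
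*Question: is there an $s$-state PA (respectively HMM) for which the product of the probabilities of the strings is at least $q$?*

**Proposition 2.1.** *The problem is in ∃ℝ. It is in **P** if $s$ and $|\Sigma|$ are both fixed.*

**Proof.** Introduce real variables for the parameters and for the partial matrix products. This gives an existential formula of polynomial size. If $s$ and $|\Sigma|$ are fixed, the likelihood is a polynomial in boundedly many variables and can be expanded in polynomial time. Existential sentences with boundedly many variables and densely written polynomials are decidable in polynomial time (Renegar, 1992). □

**Definition 2.3 (Normal systems).** *Consider equations of the forms*
$$X=c,\qquad X+1=Y,\qquad X_1X_2=X_3X_4,$$
*with rational constants $c\in[1/4,4]$. By a solution we mean one with all unknowns in $[-4,4]$. The system is normal if every solution has all unknowns in $[1/4,4]$.*

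**Lemma 2.1.** *Solvability of normal systems with constants in $\{1,5/2,4\}$ is ∃ℝ-hard.*

In Sections 3–5 a normal system is given, with constants from a fixed finite set. The symbols $C$ and $\kappa$ denote positive numbers that depend only on that set and may change from line to line. The norm $\|\cdot\|$ of a vector or matrix is its largest absolute entry.

A word is *primitive* if its rotations are distinct.

**Lemma 2.2.** *Let $U=U_0\cdots U_{s-1}$ be primitive. The states of any $s$-state PA can be numbered by $\mathbb Z_s$ so that*
$$M(U^2)\le 1-\tfrac12\max_x\bigl(1-M_{U_x}(x,x+1)\bigr).$$

The next lemma expresses the benefit of first-order cancellation: moving the parameters $\phi$ gains only a quadratic amount.

**Lemma 2.3.**

1. *For each $\Lambda\ge1$ there is $\kappa>0$ such that $\ln(p+\eta)\le p-1-\kappa(p-1)^2+2\eta$ for all $p\in[0,\Lambda]$ and $\eta\ge0$.*
2. *Let $p_1,\dots,p_N$ be polynomials in three vectors of variables $(\phi,\zeta,\xi)$, with degrees, coefficients and numbers of monomials bounded by a constant. Fix a point with coordinates in $[-2,2]$ at which all $p_j\ge0$. Put $S=\sum_jp_j$ and $R=\max_j|p_j(0,0,\xi)-1|$. Suppose that*
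$$S(0,0,\xi)=N,\qquad \|\nabla_\phi S(0,0,\xi)\|_1\le CNR. \tag{2.1}$$
*Then at that point, for all $\eta\ge0$,*
$$\sum_j\ln(p_j+\eta)\le-\kappa R^2+CN^2(\|\phi\|^2+\|\zeta\|)+2N\eta .$$

## 3. Encoding equations in matrix products

Index rows and columns by $+$ and $-$, identified with $\pm1$. Let $F$ be the permutation matrix exchanging them. For $|\alpha|+|\beta|\le1$, let $\langle\alpha,\beta\rangle$ be the stochastic matrix with $(i,j)$ entry $\frac12(1+j(\alpha i+\beta))$. It takes a distribution with mean $\mu$ to one with mean $\alpha\mu+\beta$.

The *data letters* are $g,h,\bar h$, together with two letters $X,X'$ for each unknown $X$. The *switches* are $f$ and a letter $e_z$ for each data letter $z$. We write $\hat z=e_zz$.

We regard the letters as arcs of a graph whose vertices are called *rooms*. There is a *hub*, and one further room for each data letter. The letter $f$ is a loop at the hub, $e_z$ leads from the hub to the room of $z$, and $z$ leads back. No two arcs have the same tail and head.

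An *assignment* $A$ gives each letter $z$ a nonnegative $2\times2$ matrix $A_z$ whose entries sum to 2. We write $A_u$ for the product along a word $u$. The assignment is *standard* if
$$A_f=F,\quad A_{e_z}=I,\quad A_g=\langle0,0\rangle,\quad A_h=\langle\tfrac12,\tfrac18\rangle,\quad A_{\bar h}=\langle\tfrac12,-\tfrac18\rangle,$$
and every other matrix has the form $\langle\alpha,0\rangle$. A solution of the normal system determines a *solution assignment*: the standard assignment with $A_X=\langle X/4,0\rangle$ and $A_{X'}=\langle1/(4X),0\rangle$.

A *test* is a triple $t=(i,u,j)$ with a rational *target* $c_t>0$. Its *score* is $p_t=A_u(i,j)/c_t$.

**Lemma 3.1.** *One can construct in polynomial time a list $\mathcal T$ of tests, with repetitions and with targets from a fixed finite set, such that:*

1. *Each test word is a walk from the hub of length between 1 and 15, and every letter is used. Half of the tests have $i=+$. Among the tests ending in any given room, half have $j=+$.*
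2. *At a solution assignment every score is 1.*
3. *For each assignment $A$ there is $\Delta(A)\ge0$, which vanishes only at solution assignments, such that for all $\eta\ge0$,*
$$\sum_{t\in\mathcal T}\ln(p_t+\eta)\le-\Delta(A)+2|\mathcal T|\eta .$$

**Proof of Lemma 3.1.** We first form groups of weighted tests. For $z\in\{g,h,\bar h\}$, take the four tests $(i,\hat z,j)$, with weight 1 and with the standard entries of $A_z$ as targets.

For data letters $z_1,\dots,z_k$ and $|c|<1$, the group $[z_1\cdots z_k;c]$ consists of the following tests, for both values of $j$:

- $(+,\hat z_1\cdots\hat z_k,j)$, with weight 2 and target $(1+jc)/2$;
- $(+,f^{b_1}\hat z_1\cdots f^{b_k}\hat z_kf^{b_{k+1}}\hat g,j)$, with weight 1 and target $1/2$, for each $b\in\{0,1\}^{k+1}$ with $(b_1,\dots,b_k)\ne0$.

Include $[zg;0]$ and $[gz;0]$ for each letter $z$ of the form $X$ or $X'$, and include $[XX';1/16]$ for each unknown. For equations of the three forms in Definition 2.3 include, respectively,
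$$[Xh;(c+1)/8],\qquad[XhY';1/32],\qquad[X_1X_2X_3'X_4';1/256].$$

Repeat each test $D\cdot\text{weight}\cdot\text{target}$ times, where the constant $D$ clears denominators. Then add the *mirror image* $(-i,\bar u,-j)$ of each test, with the same target. Here the bar exchanges $h$ with $\bar h$ and $e_h$ with $e_{\bar h}$, and fixes all other letters. Call the resulting $N$ tests the *main tests*, and let $S$ be the sum of their scores.

The score of a mirror image at $A$ is the score of the original at $A^*$, where $A^*_z=FA_{\bar z}F$. Hence $S(A)=S(A^*)$. Standard assignments satisfy $A^*=A$.

At a standard assignment, tests of the second kind in $[z_1\cdots z_k;c]$ have score 1. Those of the first kind have score 1 exactly when the affine maps of $z_1,\dots,z_k$, applied in turn, take 1 to $c$. Consequently, a standard assignment has all main scores equal to 1 if and only if it is a solution assignment.

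*The sum of the scores.* We claim that
$$S=N\quad\text{whenever $A_f=F$ and every $A_{\hat z}$ has entry sum 2.} \tag{3.1}$$
It suffices to show that in each group the weighted sum of the entries $A_u(i,j)$ equals the weighted sum of the targets. For the groups of $g,h,\bar h$, both are 2.

For $[z_1\cdots z_k;c]$, put $J=I+F=\mathbf 1\mathbf 1^{\mathsf T}$. Let $v$ be row $+$ of $JA_{\hat z_1}\cdots JA_{\hat z_k}$, and let $v_0$ be row $+$ of $A_{\hat z_1}\cdots A_{\hat z_k}$. Since $JA_{\hat z}\mathbf 1=2\cdot\mathbf 1$, the weighted sum of the entries is
$$(v-v_0)JA_{\hat g}\mathbf 1+2v_0\mathbf 1=2v\mathbf 1=2^{k+1}.$$
The targets give $2+2(2^k-1)=2^{k+1}$ as well. This proves (3.1).

*The gradient.* Let $\xi$ list the entries of the data matrices. Let $\zeta$ list those entries of the switch matrices whose standard value is 0. For a switch $e$, write $\zeta_e$ for the sum of its two such entries, and write its other two entries as $1-\zeta_e/2\pm\phi_e$. By (3.1), the first condition of (2.1) holds.

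At a standard assignment, $\nabla_\phi S=0$. Indeed, $A_z$ is then stochastic, so changing $\phi_{e_z}$ preserves the entry sum of $A_{\hat z}$, and (3.1) applies. Moreover, $S$ is even in $\phi_f$ there, by mirror symmetry.

Every $\xi$ is within $CR$ of a standard one, where $R$ is as in Lemma 2.3. For $g,h,\bar h$ this is tested directly. For any other data letter $z$, the groups $[zg;0]$ and $[gz;0]$ then show that all row and column sums of $A_z$ are $1+O(R)$. So $A_z$ is within $O(R)$ of some $\langle\alpha,0\rangle$.

Each score has a Lipschitz gradient, so the second condition of (2.1) follows. We also see that $R=0$ only if $(0,0,\xi)$ is a solution assignment.

*Holding the switches.* Finally, add $C_1N^2$ copies of each of the tests $(i,e_z,i)$ and $(i,f,-i)$, for $i=\pm$, with target 1. By Lemma 2.3(1), the two tests of a switch $e$ together contribute at most $-\zeta_e-\kappa\phi_e^2+4\eta$. Apply Lemma 2.3(2) to the main tests. For a sufficiently large constant $C_1$, we obtain part 3 with
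$$\Delta(A)=\kappa R^2+\|\phi\|^2+\|\zeta\|.$$
Parts 1 and 2 hold by construction. □

## 4. Computational complexity of the single string problem

**Theorem 4.1.** *The MLM decision problem for a single string is ∃ℝ-complete in each of the following cases:*

*(a) PAs with two states and a variable alphabet;*

*(b) PAs over $\{0,1\}$ with a variable number of states;*

*(c) HMMs over $\{0,1\}$ with a variable number of states.*

**Corollary 4.1.** *In each case the problem is in **NP** if and only if **NP** = ∃ℝ.*

**Outline of the proof.** A long periodic prefix forces the automaton to arrange all its states in a nearly deterministic cycle. Each test is written as a block that requires a few jumps off the cycle. The jump probabilities, after normalization, form an assignment. Any other transition costs more on the prefix than it can gain on the blocks, so it must have probability exactly zero.

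**Proof of Theorem 4.1.** Take $\mathcal T$ from Lemma 3.1. In each case we choose a primitive word $U$ and let $s=|U|$. The transition $x\to x+1$ labeled $U_x$ is *regular*.

Each room has two *entry* states and two *exit* states, indexed by $\pm$. Each letter $z$ of Section 3 has four transitions, called its *jumps*, from the exits of its tail to the entries of its head. All remaining transitions are *leaks*. A path without leaks is *clean*.

*Step 1: the blocks.* In case (a), add letters $a,b$ to those of Section 3 and let $U=ab$. States 0 and 1 serve as the entries and exits $+$ and $-$ of every room. The jumps of $z$ are labeled $z$. The block of $t=(i,u,j)$ is
$$B_t=ab\;a^{[i=-]}\;u\;b^{[j=-]}\;ab,$$
where $[\cdot]$ denotes an indicator.

In cases (b) and (c), number the rooms $1,\dots,r$ and put
$$W_v=1\,0^{v+3}\,1,\qquad W=W_10\,W_20\cdots W_r0,\qquad U=W_{r+1}0\,WW.$$
Read cyclically, $U$ contains $W_{r+1}$ once, so it is primitive. It contains every other $W_v$ twice; call the first copy $+$ and the second $-$. It contains neither 11 nor 00100.

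The entry $(v,\sigma)$ is the position of the first letter of copy $\sigma$ of $W_v$. In case (b), the exit $(v,\sigma)$ is the position of the 0 following that copy. In case (c), it is the position of the last letter of that copy. All jumps are labeled 1.

If the word of $t=(i,u,j)$ visits rooms $v_0,\dots,v_k$, let
$$B_t=U'\,\iota\,W_{v_1}\,\iota\cdots\iota\,W_{v_{k-1}}\,\iota\,U''U.$$
Here $U'$ is the prefix of $U$ ending with copy $i$ of $W_{v_0}$, and $U''$ is the suffix beginning with copy $j$ of $W_{v_k}$. The word $\iota$ is 1 in case (b) and empty in case (c). We call the $k+1$ words separated by the $\iota$'s the *pieces*.

Let $L=\sum_t|B_t|$, choose $K=\Theta(L^{33})$ with a sufficiently large constant, and put
$$w=U^K\prod_{t\in\mathcal T}B_t .$$

*Step 2: clean paths.* Let $k=|u|$. The clean paths labeled $B_t$ run from state 0 to state 0. They correspond bijectively to sign sequences $i=\sigma_0,\sigma_1,\dots,\sigma_k=j$, the $l$-th jump being jump $(\sigma_{l-1},\sigma_l)$ of the $l$-th letter of $u$.

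This is immediate in case (a). In cases (b) and (c), a jump in a clean path is followed by a regular 1, and in case (b) it is also preceded by one. A block begins with 10 and ends with 0, so no jump is first or last. Since $U$ avoids 11, the jumps occur exactly at the middle letters of the factors 111 in case (b), and at the first letters of the factors 11 in case (c). The first and last pieces contain $W_{r+1}$ and so have unique positions on the cycle. Each other piece has two positions, which proves the correspondence. Likewise, the only clean path labeled $U^\ell$ is the regular one from state 0.

All clean paths labeled $w$ take the regular transition at a given exit $x$ the same number $K_x$ of times. We claim that the two exits of each room have equal counts.

In case (a), the difference is the number of tests with $i=-$ minus the number with $j=-$, which is zero. In the other cases, order the exits along $U$. The block $B_t$ contributes $[x<(v_0,i)]+[x\ge(v_k,j)]+1$ to $K_x$. Its contribution to $K_{(v,+)}-K_{(v,-)}$ is therefore
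$$[(v,+)<(v_0,i)\le(v,-)]-[(v,+)<(v_k,j)\le(v,-)].$$
The interval in question contains exactly one exit of each room. By Lemma 3.1(1), each indicator sums to $|\mathcal T|/2$, proving the claim.

*Step 3: the threshold.* Set $K_x=K$ for states that are not exits. Let $n_z$ count the occurrences of $z$ in the tests. Put $\lambda_x=K_x+\frac12\sum_zn_z$, summing over the letters that have jumps out of $x$. By Step 2, the two exits used by $z$ have a common value of $\lambda_x$, which we call $\lambda_z$. Define
$$y_x^0=\frac{K_x}{\lambda_x},\qquad m_z^0=\frac{n_z}{2\lambda_z},\qquad q=\prod_x(y^0_x)^{K_x}\prod_z(m^0_z)^{n_z}\prod_tc_t .$$
Both $w$ and $q$ are computable in polynomial time.

A solution assignment $A$ defines a *canonical* automaton. It starts in state 0, has regular probabilities $y_x^0$ and jump matrices $m_z^0A_z$, and has no leaks. Each $A_z$ is stochastic, so the probabilities out of each state sum to 1. In case (c), all transitions out of a state carry the same letter, so the automaton is an HMM. By Step 2 and Lemma 3.1(2), it gives $w$ probability $q$.

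Conversely, suppose that an automaton has $P(w)\ge q$. We show that it is canonical, up to the numbering of its states.

*Step 4: paths with leaks.* Number the states by Lemma 2.2. Let $y_x$ be the regular probability at $x$, and $\eta_x$ the total probability of the leaks out of $x$. Put $\tau=\max_x(1-y_x)$ and $\eta=\max_x\eta_x$.

We have $K_x\ln(1/y_x^0)\le\lambda_x-K_x$ and $m_z^0\ge1/(4K)$. Hence $\ln(1/q)\le CL\ln K$. Since $q\le(1-\tau/2)^{\lfloor K/2\rfloor}$, it follows that
$$\tau\le CL\ln K/K. \tag{4.1}$$

From any fixed state, the unclean paths labeled $B_t$ have total probability at most
$$(2L)^{k+1}\eta\tau^k. \tag{4.2}$$

In cases (a) and (b), such a path has at least $k+1$ irregular transitions. This is clear in (a). In (b), each factor 111 needs one irregular transition, and if it has only one, that is the middle transition. A path with only $k$ therefore follows the cycle on every piece and is clean. Now (4.2) follows by a union bound over the times of one leak and $k$ other irregular transitions.

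In case (c), count emissions and moves separately. A *fault* at state $x$ is an emission other than $U_x$, or a move to a state other than $x+1$. At each opportunity a fault has conditional probability at most $\tau$. An unclean path contains a faulty emission or a faulty move that no jump makes, and each of these has conditional probability at most $\eta$.

Each of the $k$ disjoint windows 001100 needs a fault at one of its 1's or at the move between them. A faulty emission cannot be the only fault in the window, because $U$ avoids 00100. So a path with only $k$ faults is clean, and the union bound again gives (4.2).

Next consider an unclean path labeled $U^\ell$. If it has just one irregular transition, that transition is among the first $s$ or the last $s$. Otherwise primitivity would determine the states on both sides of it and make it regular. Thus, from a fixed state, the unclean paths labeled $U^\ell$ have total probability at most $2s\eta+(\ell s)^2\eta\tau$.

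For $8s\le\ell<16s$, inequality (4.1) and $s\le L$ bound this by $3s\eta$, and also give $\prod_xy_x^\ell\ge3/4$. Hence $M(U^\ell)\le e^{4s\eta}\prod_xy_x^\ell$. Cutting $U^K$ into such factors yields
$$M(U^K)\le e^{K\eta/2}\prod_xy_x^K. \tag{4.3}$$

*Step 5: the exact bound.* Write the jump matrix of $z$ as $m_zA_z$, where $A$ is an assignment. Put $m_z'=\max(m_z,m_z^0/3)$, so that $m'_z\ge1/(12K)$.

Let $Y_t$ be the product of the probabilities of the regular transitions taken at exits by a clean path for $B_t$. By (4.1), $Y_t\ge1/2$. Step 2, (4.1), (4.2) and $k\le15$ give
$$M(B_t)\le Y_t\,c_t\,(p_t+\eta')\prod_{l=1}^km'_{u_l},\qquad\text{where }\eta'=C(L\ln K)^{31}\eta .$$
By the choice of $K$, we have $2|\mathcal T|\eta'\le K\eta/4$. Multiply these bounds with (4.3) and apply Lemma 3.1(3):
$$\ln\frac{M(w)}q\le\sum_xK_x\ln\frac{y_x}{y_x^0}+\sum_zn_z\ln\frac{m_z'}{m_z^0}+\frac34K\eta-\Delta(A). \tag{4.4}$$

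For $\theta\ge0$ we have $\ln\max(\theta,1/3)\le\theta-1$, with equality only at $\theta=1$. The two sums in (4.4) are therefore at most
$$\sum_x\lambda_x(y_x-y_x^0)+\sum_z2\lambda_z(m_z-m_z^0)=-\sum_x\lambda_x\eta_x\le-K\eta .$$
The equality holds because the probabilities out of each state sum to 1.

Thus $0\le-K\eta/4-\Delta(A)$. So $\eta=0$ and $A$ is a solution assignment. All the inequalities must be tight, which gives $y=y^0$ and $m=m^0$. Only state 0 can now generate $w$, so the automaton is canonical.

Lemma 2.1 and Proposition 2.1 complete the proof. □

In case (a), $L$ is even and $\lambda_x=|w|/2$. Choosing $K$ so that $|w|$ is a power of 2 makes $q$ dyadic for the systems of Lemma 2.1. The result for two states therefore also holds if $q$ must be a finite binary fraction.

## 5. Hidden Markov models with two states

A 2-state HMM has only one transition matrix, so the flip letter of Section 3 is unavailable. We use a different cancellation.

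**Theorem 5.1.** *The MLM decision problem is ∃ℝ-complete for 2-state HMMs over a variable alphabet and samples of two strings.*

**Outline of the proof.** We force a symmetric transition matrix with a negative eigenvalue $\rho$. Three letters placed at equal distances $k$ between two known, opposite states then contribute a factor $1+\rho^{2k}+\rho^kQ$, where
$$Q(x,y,z)=(1+y)x-(1-y)z.$$
The distances 1 and 2 pull $Q$ in opposite directions, and suitable multiplicities hold it at any prescribed value. The second string is the mirror image of the first. It cancels the pull toward asymmetric models.

**Lemma 5.1.** *One can construct in polynomial time a list of equations $Q(x,y,z)=c$, with $c$ from a fixed finite set of rationals in $[-1,1]$, as follows. The arguments are variables or 0, and the variables come in pairs $v,\bar v$. For a vector $\xi$ of values in $[-1,1]$, put $\xi^*_v=-\xi_{\bar v}$. Let $r(\xi)$ be the largest absolute error in any equation at $\xi$ or at $\xi^*$. Then $\|\xi-\xi^*\|\le128\,r(\xi)$, and the zeros of $r$ correspond bijectively to the solutions of the normal system.*

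**Proof of Lemma 5.1.** Represent each unknown $X$ by $x=X/4$. Translate the three kinds of equations into
$$Q(x,0,0)=c/4,\qquad Q(y,0,x)=1/4,\qquad Q(x_1,t,x_3)=Q(x_4,t,x_2)=0,$$
with a new variable $t$ for each product equation. For every variable $v$ introduced so far, add variables $\bar v,u,\bar u$ and the equations
$$Q(u,v,0)=1/16,\qquad Q(0,\bar v,u)=-1/16.$$

The four products of a member of $\{1+\xi_v,1+\xi_v^*\}$ with a member of $\{\xi_u,\xi_u^*\}$ are then within $r$ of $1/16$. If $r\le1/32$, all these factors are at least $1/64$, and subtraction gives the claimed bound. For larger $r$ the bound is trivial.

If $r=0$, then $1+t>0$, so the two equations containing $t$ imply $x_1x_2=x_3x_4$. Conversely, a solution extends uniquely, by $t=(x_3-x_1)/(x_3+x_1)$, $u=1/(16(1+v))$ and $\xi=\xi^*$. Normality gives $|t|\le15/17$, so all values lie in $[-1,1]$. □

The alphabet consists of these variables and three letters $a,b,o$. We set $\bar a=b$, $\bar b=a$ and $\bar o=o$, and apply the bar to words letter by letter. For an HMM with states $\pm$, write
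$$E(\sigma,z)=m_z(1+\sigma x_z),\qquad D_z=\operatorname{diag}(1+x_z,1-x_z),$$
where $|x_z|\le1$ and $\sum_zm_z=1$. Let $\xi$ list the values $x_v$ of the variable letters. In this section, put
$$\epsilon_\sigma=T(\sigma,\sigma),\qquad\nu=x_o,\qquad\eta=(1-x_a)+(1+x_b),\qquad\tau=\eta+\epsilon_++\epsilon_- .$$

A *block* is a word $B=z_1\cdots z_l$ that begins and ends with $b$. Let $H(B)=TD_{z_1}T\cdots D_{z_l}T$. Let $\gamma(B)$ be the $(+,+)$ entry of $H(B)$ after replacing $x_a$ by 1 and $x_b$ by $-1$. Define $\bar\gamma(B)$ in the same way from the $(-,-)$ entry of $H(\bar B)$. Then $\bar\gamma(B)$ is obtained from $\gamma(B)$ by the substitution
$$(\epsilon_+,\epsilon_-,\nu,\xi)\mapsto(\epsilon_-,\epsilon_+,-\nu,\xi^*). \tag{5.1}$$

After the replacement, the $(i,j)$ entry of $H(B)$ is proportional to $T(i,-)T(-,j)$. So if $\epsilon_\pm\le1/2$, blocks of bounded length satisfy
$$\|H(B)\|\le\gamma(B)+C\eta,\qquad\|H(\bar B)\|\le\bar\gamma(B)+C\eta. \tag{5.2}$$

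We use the blocks $bab$, $baab$ and $bob$. For each equation $Q(x,y,z)=c$ we also use
$$G_k=ba\,o^{k-1}x\,o^{k-1}y\,o^{k-1}z\,o^{k-1}b\qquad(k=1,2),$$
where an argument 0 is written as $o$.

With $\omega=(1-\epsilon_+)(1-\epsilon_-)$, we have $\gamma(bab)=8\omega^2$ and $\gamma(baab)=16\omega^2\epsilon_+$. If $\epsilon_+=\epsilon_-=\epsilon$ and $\rho=2\epsilon-1$, then $T^k(i,j)=(1+ij\rho^k)/2$, and hence
$$T^kD_vT^k=\frac12\begin{pmatrix}1+\rho^{2k}+2\rho^kx_v&1-\rho^{2k}\\1-\rho^{2k}&1+\rho^{2k}-2\rho^kx_v\end{pmatrix}.$$
For such $T$ it follows that
$$\gamma(bob)=2(1-\epsilon)^2(1+\rho^2-2\rho\nu), \tag{5.3}$$
$$\gamma(G_k)=4(1-\epsilon)^3(1-\rho^{2k})(1+\rho^{2k}+\rho^kQ)\qquad\text{if }\nu=0, \tag{5.4}$$
where $Q$ is the left side of the equation evaluated at $\xi$.

Let $d\ge10$ be an integer constant, to be chosen later, and let $\delta=1/(4d+1)$. The *target* $c_B$ is the value of these expressions for $\gamma(B)$ at $\epsilon=\delta$, $\nu=0$ and $Q=c$. The *slope* of $B$ is $\partial\ln\gamma(B)/\partial\epsilon$ there.

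Targets are positive rationals, and slopes are rational. The slope of $bab$ is negative and that of $baab$ is positive. Thus, after repeating a list of blocks, we can *balance* it: add copies of these two blocks so that the slopes sum to zero.

For a list $\mathcal L$ of blocks, define
$$\Gamma(\mathcal L)=\sum_{B\in\mathcal L}\ln\frac{\|H(B)\|\,\|H(\bar B)\|}{c_B^2},$$
and put $\Theta=(\epsilon_+-\delta)^2+(\epsilon_--\delta)^2$.

**Lemma 5.2.** *Let $\mathcal L_0$ consist of $d-1$ copies of $bab$ and one of $baab$. There is $\tau_0\in(0,1/4)$, independent of $d$, such that $\tau\le\tau_0$ implies $\Gamma(\mathcal L_0)\le-\Theta-\eta$.*

**Proof of Lemma 5.2.** All implied constants in this proof are absolute. Expand $H(B)$ as a sum over paths. Staying in a state contributes a factor at most $\tau$. A *mismatch*, meaning $a$ in state $-$ or $b$ in state $+$, contributes a factor at most $\eta$.

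For $bab$, the alternating path from $+$ has weight at most $8\omega^2e^{-\eta/2}$. Every other path from $+$ to $+$ has both a stay and a mismatch. All other entries are $O(\tau)$. For small $\tau_0$, this gives $\|H(bab)\|\le8\omega^2e^{-\eta/3}$.

For $baab$, a path with a mismatch also has a stay or a second mismatch. Hence $\|H(baab)\|\le16\omega^2\epsilon_+'$, where $\epsilon'_\sigma=\epsilon_\sigma+O(\eta\tau)$. The mirror images obey the corresponding bounds, so
$$\Gamma(\mathcal L_0)\le\sum_\sigma\Bigl(4d\ln\frac{1-\epsilon'_\sigma}{1-\delta}+\ln\frac{\epsilon'_\sigma}\delta\Bigr)-\frac23(d-1)\eta+O(d\eta\tau).$$
Each summand is $-(4d+1)$ times the Kullback–Leibler divergence between coins of biases $\delta$ and $\epsilon_\sigma'$. By Pinsker's inequality it is at most
$$-2(\epsilon'_\sigma-\delta)^2\le-(\epsilon_\sigma-\delta)^2+O(\eta\tau).$$
A sufficiently small $\tau_0$ gives the claim for all $d\ge10$. □

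From here on, $C$ and $\kappa$ may depend on $d$.

**Lemma 5.3.** *One can construct a list $\mathcal L_1$ of constant length, and a list $\mathcal L_2$ of length $N$ linear in the number of equations, such that $\tau\le\tau_0$ implies*
$$\Gamma(\mathcal L_1)\le-\kappa\nu^2+C(\Theta+\eta),\qquad\Gamma(\mathcal L_2)\le-\kappa\,r(\xi)^2+CN^2(\nu^2+\Theta+\eta).$$

**Proof of Lemma 5.3.** By (5.2), it suffices to apply Lemma 2.3(2) to the polynomials $\gamma(B)/c_B$ and $\bar\gamma(B)/c_B$. There are no variables $\zeta$.

Obtain $\mathcal L_1$ by balancing copies of $bob$. Take $\phi=(\epsilon_+-\delta,\epsilon_--\delta)$, and let $\nu$ play the role of $\xi$. By (5.3), at $\phi=0$ the two polynomials of $bob$ are $1\mp2\rho\nu/(1+\rho^2)$. Their sum is 2, and $R$ is a positive multiple of $|\nu|$. At $\phi=0$ and $\nu=0$, symmetry and balance give $\nabla_\phi S=0$. For general $\nu$ this gradient is therefore $O(|\nu|)$, and (2.1) holds.

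For $\mathcal L_2$, take $\phi=(\epsilon_+-\delta,\epsilon_--\delta,\nu)$. At $\phi=0$, equation (5.4) gives
$$\gamma(G_k)/c_{G_k}=1+\beta_k(Q-c),\qquad\beta_k=\frac{\rho^k}{1+\rho^{2k}+\rho^kc}.$$
Since $\beta_1<0<\beta_2$, there are bounded positive integers $N_1,N_2$ with $N_1\beta_1+N_2\beta_2=0$. For each equation, take $N_k$ copies of $G_k$ and balance the resulting list. Let $\mathcal L_2$ be the concatenation of these lists. The first condition of (2.1) holds, and $\kappa r\le R\le Cr$.

We check the gradient in three independent directions. In direction $(1,1,0)$, formula (5.4) shows that the derivative of each polynomial is the slope of its block plus $O(r)$. The slopes sum to zero, leaving $O(Nr)$.

The directions $(1,-1,0)$ and $(0,0,1)$ change sign under (5.1). In either of them, the derivative of $\gamma(B)+\bar\gamma(B)$ is the difference between the values of one polynomial at $\xi$ and at $\xi^*$. By Lemma 5.1 this is $O(r)$. Thus (2.1) holds. □

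**Proof of Theorem 5.1.** Let $B_1,\dots,B_\ell$ consist of $K=C_0N^4$ copies of $\mathcal L_0$, then $C_1N^2$ copies of $\mathcal L_1$, then $\mathcal L_2$. Choose $C_1$, and then $C_0$, sufficiently large. By Lemmas 5.2 and 5.3, $\tau\le\tau_0$ implies
$$2\eta+\Gamma(B_1,\dots,B_\ell)\le-(\eta+\Theta+\nu^2+\kappa r^2). \tag{5.5}$$

The sample consists of $w=aB_1aB_2\cdots aB_\ell a$ and $\bar w$. Let $n_z$ count the occurrences of $z$ in both strings together, and let $n=2|w|$. Put
$$q=4^\ell\prod_z(n_z/n)^{n_z}\prod_lc_{B_l}^2 .$$

Given a zero $\xi$ of $r$, define the *canonical* HMM by $m_z=n_z/n$, $\eta=\nu=0$, $\epsilon_\pm=\delta$ and $\pi=(\frac12,\frac12)$. Its emission probabilities sum to 1 in each state, because $m_{\bar z}=m_z$ and $x_{\bar z}=-x_z$. It has $P(w)P(\bar w)=q$.

Conversely, suppose that an HMM has $P(w)P(\bar w)\ge q$. We first show that $\tau\le\tau_0$. Only $CN^2$ letters lie outside the copies of $\mathcal L_0$ and their separating letters. The definition of $q$ therefore gives
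$$q\ge\bigl((1-\delta)^{4d}\delta\bigr)^{2K}e^{-CN^2\ln n}\ge(\delta/e^2)^{2K}$$
for large $C_0$. On the other hand, $q\le P(w)\le M(abab)^{(d-1)K}$.

By Lemma 2.2, we can name the states so that $E(+,a)(1-\epsilon_+)$ and $E(-,b)(1-\epsilon_-)$ are both $1-O(\ln d/d)$, with an absolute implied constant. Hence $\tau=O(\ln d/d)$. We fix $d$ so that this is at most $\tau_0$.

The entries of $D_a$ sum to 2, as do those of $D_b$. Bounding every entry of each block matrix by its norm gives
$$P(w)P(\bar w)\le(2\pi_++\eta)(2\pi_-+\eta)\,4^\ell\prod_zm_z^{n_z}\prod_l\|H(B_l)\|\,\|H(\bar B_l)\|.$$
The first two factors have product at most $e^{2\eta}$. The product $\prod_zm_z^{n_z}$ is uniquely maximized at $m_z=n_z/n$. By (5.5), the value $q$ can be reached only if $\eta=\Theta=\nu=r=0$, all $m_z=n_z/n$, and $\pi_+=\pi_-$. The HMM is thus canonical.

Lemmas 5.1 and 2.1 and Proposition 2.1 complete the proof. □

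## 6. The set of maximum likelihood models

Our reductions identify every model that reaches the threshold. This yields a universality theorem in the spirit of Mnëv (1988).

**Theorem 6.1.** *Let $V\subset\mathbb R^k$ be nonempty, compact, and defined by finitely many inequalities $f_i\ge0$ with $f_i\in\mathbb Q[x_1,\dots,x_k]$. In each of the four settings of Theorems 4.1 and 5.1, there is an input whose maximum likelihood models, taken up to renumbering of states, form a set homeomorphic to $V$. With the states suitably numbered, the homeomorphism and its inverse are given by rational functions over ℚ.*

**Proof of Theorem 6.1.** Evaluate each $f_i$ by forming monomials, multiplying by coefficients, and adding. Rescale the coordinates and the $f_i$ by positive rationals so that, on $V$, all inputs, coefficients and intermediate values lie in $[-1/10,1/10]$.

As in Abrahamsen, Adamaszek and Miltzow (2018), represent each value $x$ by $X=1+x$. A coefficient becomes an equation $X=c$. The relations $z=x+y$ and $z=xy$ become
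$$X+Y=Z+1\qquad\text{and}\qquad XY+2=X+Y+Z.$$
Break these into single operations, using the addition gadget in the proof of Lemma 2.1. To require $x\ge0$, introduce $Y$ with $Y+Y=X$ and apply the range gadget of that proof to $Y$.

Every solution gives a point of $V$. Each point of $V$ extends to exactly one solution, by rational functions with values in $[1/4,4]$. The system is therefore normal and solvable. By Sections 4 and 5, the maximum likelihood is $q$ and the maximizers are exactly the canonical models. Their parameters are rational functions of the solution, and each unknown is a rational function of their parameters. □

**Corollary 6.1.** *For every real algebraic number $\alpha$, there is a string whose maximum likelihood 2-state PA is unique up to exchanging the states and has probabilities that generate the field $\mathbb Q(\alpha)$.*

**Proof.** Define $V=\{\alpha\}$ by the minimal polynomial of $\alpha$ and an isolating rational interval. □

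For example, taking the real root of $x^5-x+1$ gives an optimum that cannot be expressed by radicals.

## 7. Concluding remarks

The single string MLM decision problem for PAs is ∃ℝ-complete when either the number of states or the alphabet size is 2 and the other is variable. These results concern the exact threshold. They do not change the inapproximability factor of Abe and Warmuth.

Two cases remain. First, we have not settled the problem for a 2-state HMM and a *single* string. An optimal initial distribution can then be taken to be deterministic, which breaks the symmetry used in Section 5. Second, our reductions for a fixed number of states use exactly two. We expect completeness for every fixed $s\ge3$ over a variable alphabet, but have not proved it.

## A. Proofs of technical lemmas

**Proof of Lemma 2.1.** Abrahamsen, Adamaszek and Miltzow (2018, Theorem 7) prove that it is ∃ℝ-complete to decide whether a system of equations $X=1$, $X+Y=Z$ and $XY=1$ has a solution with all unknowns in $[1/2,2]$. We translate such a system, introducing unknowns fixed to $1$, $5/2$ and $4$. The equation $XY=1$ becomes $XY=1\cdot1$.

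*Addition gadget.* Replace $X+Y=Z$ by
$$S_1Y=X\cdot1,\qquad S_2Y=Z\cdot1,\qquad S_1+1=S_2.$$
These equations imply $X+Y=Z$. When $Y\ne0$, they determine $S_1=X/Y$ and $S_2=Z/Y$.

*Range gadget.* For each original unknown $X$, add
$$X+1=X_1,\qquad X_1+1=X_2,\qquad X_2X_3=\tfrac52\cdot4.$$
With all unknowns in $[-4,4]$, these force $-2\le X_2\le4$ and $|X_2|\ge5/2$. Hence $X\in[1/2,2]$.

Conversely, every solution of the original system extends uniquely, and all the resulting values lie in $[1/4,4]$. □

**Proof of Lemma 2.2.** Let $\varepsilon=1-M(U^2)$. If $\varepsilon\ge1/2$, any numbering works. Otherwise, let $V_x$ be the rotation of $U$ beginning at position $x$. The word $V_xU_x=U_xV_{x+1}$ is a factor of $U^2$, so some state generates it with probability at least $1-\varepsilon$.

That state generates $V_x$ with probability at least $1-\varepsilon$, and any other rotation with probability at most $\varepsilon$. The $s$ states chosen in this way are therefore distinct. Number them accordingly. With $y=M_{U_x}(x,x+1)$, we have $1-\varepsilon\le y+(1-y)\varepsilon$, and so $1-y\le2\varepsilon$. □

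**Proof of Lemma 2.3.** For part 1, let $\kappa=1/(2(\Lambda+1)^2)$ and $\psi(p)=p-1-\kappa(p-1)^2$. On $[0,\Lambda+1]$, Taylor's theorem gives $\ln p\le\psi(p)$, and we have $\psi'\le2$. This settles the case $\eta\le1$. For $\eta>1$, use
$$\ln(p+\eta)\le p-1+\eta\le\psi(p)+\tfrac12+\eta.$$

For part 2, each $p_j$ involves boundedly many variables and has bounded values and derivatives. Taylor's theorem and (2.1) give
$$S-N\le CN\bigl(R\|\phi\|+\|\phi\|^2+\|\zeta\|\bigr).$$
Considering an index that attains $R$ gives
$$\sum_j(p_j-1)^2\ge\tfrac12R^2-C\bigl(\|\phi\|^2+\|\zeta\|\bigr).$$
Sum the inequality of part 1 over $j$ and insert these two bounds. The claim then follows from $CNR\|\phi\|\le\frac\kappa4R^2+\frac{C^2}\kappa N^2\|\phi\|^2$. □
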